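# Budgeted Memory Selection Beyond 1 − 1/e with Granularity-Adaptive Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing which memory chunks a language model should keep is an instance of monotone submodular maximization under a knapsack constraint. Let $n$ be the number of chunks, $\beta$ the largest chunk cost divided by the budget, and $\kappa\ge1$ the total cost divided by the budget. The recent STATIC-SMK algorithm has ratio $\max\{1/2-\epsilon,\,1-e^{-(1-\epsilon)(1-\beta)}\}$, which is always below $1-1/e$. The best known query bound for reaching $1-1/e$ with arbitrary costs is $O(n^2)$. We give a randomized algorithm that never exceeds the budget and has expected ratio $1-1/e+\Omega(1/\kappa)$. It makes $O(n+\beta\kappa n)$ value queries in expectation when $\beta$ is below an absolute constant, and a factor $O(\log n)$ more otherwise. For fine-grained memories, the cost is therefore linear once the budget reaches the geometric mean of the largest chunk cost and the total cost. By a known lower bound, no deterministic algorithm can do this.

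## 1 Introduction

A long-running language-model agent accumulates more history than it can store or place in a prompt. One way to compress this history is to keep a subset of its chunks, chosen to maximize a submodular utility under a token budget. Utility evaluations are the main expense, so both the approximation ratio and the number of value queries matter.

Anonymous (2027) observed that chunks are usually small relative to the budget, and designed STATIC-SMK to exploit this. Their Theorem 1 gives the ratio
$$\max\{1/2-\epsilon,\ 1-e^{-(1-\epsilon)(1-\beta)}\}.$$
It uses $O(n/\epsilon)$ queries for fine-grained memories and $O(n\epsilon^{-1}\log(1/\epsilon))$ queries in general.

Two losses separate this ratio from $1-1/e$. The loss in $\epsilon$ comes from lowering a density threshold in steps. The loss in $\beta$ comes from the budget left unused at the end. Jiang et al. (2026) remove both, but need $O(n^2)$ queries. This leaves two questions:

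- $\mathcal Q1$: *Can the loss in $\epsilon$ be removed with a constant number of queries per chunk?*
- $\mathcal Q2$: *Can granularity be made to affect only the number of queries, with the ratio never falling below $1-1/e$?*

We answer both positively. Our contributions are the following.

- **A ratio above $1-1/e$ at granularity-adaptive cost.** DISCOUNT-SMK has expected ratio $1-1/e+\Omega(1/\kappa)$ for arbitrary costs. On fine-grained instances it makes $O(n+\beta\kappa n)$ expected queries (Theorem 1).
- **Fewer queries for the exact ratio.** With randomization, the $O(n^2)$ bound for ratio $1-1/e$ improves to $O(n+\beta^2n^2)$. This is subquadratic whenever $\beta=o(1)$, and linear when $\beta=O(n^{-1/2})$ (Corollary 1).
- **A sweep without accuracy loss.** For every $\kappa$ and every $\beta\le1/2$, a single sweep with $O(n)$ queries has expected ratio $1-e^{-(1-\beta)}$ (Theorem 2).

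**Table 1.** Guarantees under one knapsack constraint. The last two rows hold in expectation.

| Algorithm | Ratio | Value queries |
|---|---|---|
| Li et al. (2022) | $1/2-\epsilon$ | $O(n\epsilon^{-1}\log(1/\epsilon))$ |
| STATIC-SMK, fine-grained | $1-e^{-(1-\epsilon)(1-\beta)}$ | $O(n/\epsilon)$ |
| Ene & Nguyen (2019) | $1-1/e-\epsilon$ | $(1/\epsilon)^{O(1/\epsilon^4)}n\log n$ |
| Jiang et al. (2026) | $1-1/e$ | $O(n^2)$ |
| **Theorem 1**, fine-grained | $1-1/e+\Omega(1/\kappa)$ | $O(n+\beta\kappa n)$ |
| **Theorem 2** | $1-e^{-(1-\beta)}$ | $O(n)$ |

## 2 Related Work

### 2.1 Submodular Optimization

No fixed ratio above $1-1/e$ is achievable on all instances with polynomially many queries (Nemhauser & Wolsey, 1978). Sviridenko (2004) attained $1-1/e$ for a knapsack by guessing three optimal items, and two guesses suffice (Kulik et al., 2021; Feldman et al., 2023). Decreasing thresholds are due to Badanidiyuru & Vondrák (2014). Li et al. (2022) combined them with a linear-query estimate of the optimum, and STATIC-SMK builds on their procedures.

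Under a cardinality constraint, random sampling gives $1-1/e-\epsilon$ with $O(n\log(1/\epsilon))$ queries (Mirzasoleiman et al., 2015; Buchbinder et al., 2015), and $\tilde\Omega(n)$ queries are necessary (Peng & Rubinstein, 2025). Abdi et al. (2026) use randomized tests to obtain linear query complexity in the secretary model.

The closest work is that of Jiang et al. (2026), and we take two ideas from it. One is to measure density against a concave function of cost. The other is to favor some items artificially, at geometrically spaced scales, so that an optimal item is selected early. They repeat deterministic greedy runs and discard selected items. We favor a sparse random set inside a sweep that costs only $O(n)$ queries. They also prove that deterministic algorithms need $\Omega(n^{4/3})$ queries for ratio $1-1/e$, even with unit costs and budget $\lfloor n^{2/3}\rfloor$.

A margin of order $1/\kappa$ is known from the much more expensive continuous greedy method (Feldman et al., 2011). For unit costs and fixed integer $\kappa$, the optimal polynomial-query ratio is $1-(1-1/\kappa)^\kappa$ (Filmus et al., 2025). Our margin thus has the right order, although its constant is far smaller.

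### 2.2 Long-Term Memory Compression for Large Language Models

Submodular selection has a long history in summarization (Lin & Bilmes, 2011). Ghulyani et al. (2026) apply it to context assembly. Anonymous (2027) applies it to both full-access and streaming memory compression. Our results concern full access and hold for every monotone submodular utility.

## 3 Preliminary

### 3.1 Problem Formulation

Let $\mathcal X$ be a set of $n$ chunks, also called items, with costs $0<c(u)\le B$. The utility $f$ is normalized, monotone and submodular, and is given by a value oracle. Write $f(u\mid S)=f(S\cup\{u\})-f(S)$, which is zero for $u\in S$. Fix
$$O\in\arg\max\{f(S):c(S)\le B\}.$$
We scale costs so that $B=1$. An item $u$ *fits* $S$ if $c(S)+c(u)\le1$. The *granularity* and the *compression ratio* are
$$\beta=\max_u c(u),\qquad \kappa=\max\{1,c(\mathcal X)\}\le\max\{1,\beta n\}.$$

### 3.2 Known Results

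We use the following facts.

- **(F1)** (Li et al., 2022, Proposition 3.6.) With $O(n)$ queries one can deterministically compute $\Gamma$ such that $\Gamma\le f(O)\le8\Gamma$.
- **(F2)** (Li et al., 2022, Algorithm 2 with $\alpha=2$, Lemmas 3.8 and 3.9.) For $\epsilon\in(0,1)$, a deterministic algorithm uses $O(n/\epsilon)$ queries to build feasible sets $\emptyset=S_0\subset\dots\subset S_\ell$, one item at a time. Suppose every item of a nonempty set $T$ fits $S_i$. If $i=\ell$, then $f(S_\ell)\ge f(T)-c(T)f(O)/e$. If $i<\ell$, the next item has marginal gain per unit cost at least
$$\min\{(1-\epsilon)(f(S_i\cup T)-f(S_i))/c(T),\ 2f(O)\}.$$
- **(F3)** (Ene & Nguyen, 2019, Theorem 1.) For fixed $\epsilon>0$, expected ratio $1-1/e-\epsilon$ is achievable with $O(n\log n)$ queries.
- **(F4)** (Jiang et al., 2026, Theorem 1.) Ratio $1-1/e$ is achievable deterministically with $O(n^2)$ queries.

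Only (F1) is needed for fine-grained instances.

## 4 Methodology

### 4.1 Overview

A threshold algorithm loses value while an optimal item lies above the threshold and waits to be tested. We lower the threshold slowly and test a uniformly random item after each step. A waiting optimal item is then selected with probability proportional to its waiting time. Once selected, it no longer contributes to the gap to the optimum, which improves every later step. In expectation, this gain pays for the waiting.

To pay for the unused budget, we give a small discount to a sparse random set $D$. If many optimal items stay below the discounted threshold, the sweep is already ahead of the usual bound. Otherwise, a typical optimal item is selected early whenever it lies in $D$. Either outcome yields a surplus.

### 4.2 The Randomized Sweep

Fix the absolute constants $\delta=10^{-7}$ and $\beta_0=10^{-10}$. Define the *price* of an item by
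$$p(u)=\frac{c(u)}{1+c(u)/2}.$$
The operation TEST$(u,\tau)$ adds $u$ to the current set $S$ if $u$ fits $S$ and $f(u\mid S)\ge\tau p(u)$. All scans follow one fixed order of $\mathcal X$. We assume $\Gamma>0$, since otherwise $\emptyset$ is optimal.

**Algorithm 1** RANDOMSWEEP$(D,\lambda)$

**Require:** $D\subseteq\mathcal X$, a discount $\lambda\in[\delta/n,\delta]$, and $\Gamma$ from (F1)

1. Set $S\leftarrow\emptyset$, $h\leftarrow\delta/n$, $M\leftarrow\lfloor\lambda/h\rfloor$ and $J\leftarrow n\lceil\delta^{-1}\ln64\rceil$.
2. For each round $j=0,\dots,J$, with threshold $\rho_j=16\Gamma e^{-jh}$:
   - *Draw.* If $j\ge1$, draw $u_j\in\mathcal X$ uniformly and independently, and run TEST$(u_j,\rho_j)$.
   - *Full scan.* If $n$ divides $j$, run TEST$(u,\rho_j)$ for all $u\in\mathcal X$.
   - *Discount scan.* If $M$ divides $j$, run TEST$(u,e^{-2\lambda}\rho_j)$ for all $u\in D$.
3. Return $S$.

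### 4.3 Full-Access Compression with DISCOUNT-SMK

A *$q$-sample* contains each item independently with probability $q$. Every sweep below uses a fresh sample and fresh draws.

**Algorithm 2** FINE

**Require:** a ground set with all costs at most $\beta_0$; here $n,\beta,\kappa,\Gamma$ refer to this set

1. If the whole set is feasible, return it.
2. Set $\lambda_0\leftarrow\delta/(32\kappa)$ and $\mu\leftarrow\delta\lambda_0/8$.
3. *Base sweep.* Run RANDOMSWEEP$(D,\lambda_0)$ with a $\lambda_0$-sample $D$.
4. For each $x=2^i\mu<2\beta$ with integer $i\ge1$, run RANDOMSWEEP$(D,400x)$ a total of $288x/\mu$ times, each with a $(\mu/2)$-sample $D$.
5. Return the best set found.

After step 1 we have $n\ge10^{10}\kappa$, so all these discounts lie in $[\delta/n,\delta]$.

**Algorithm 3** DISCOUNT-SMK

1. Run FINE on $\{u:c(u)\le\beta_0\}$.
2. If $\beta>\beta_0$, set $\nu\leftarrow\beta_0^2/40$ and do the following.
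   - Run (F2) with $\epsilon=\beta_0/10$.
   - For each $v$ with $c(v)>\beta_0/2$, run (F3) with $\epsilon=\nu/4$, utility $S\mapsto f(S\cup\{v\})-f(\{v\})$ and budget $1-c(v)$. Add $v$ to the result.
3. Return the best set found.

The guarantees are stated below and proved in the appendices.

**Theorem 1 (DISCOUNT-SMK Guarantee).** *There is an absolute constant $a>0$ such that, on every instance, DISCOUNT-SMK returns a feasible set $S$ with*
$$\mathbb E f(S)\ge\Big(1-\frac1e+\frac a\kappa\Big)f(O).$$
*Its expected number of value queries is $O(n+\beta\kappa n)$ if $\beta\le\beta_0$, and $O(n+\beta\kappa n\log n)$ otherwise.*

Since $\beta\kappa\le1+\beta^2n$, using (F4) when $\beta>\beta_0$ gives the following.

**Corollary 1.** *On every instance, expected ratio at least $1-1/e$ is achievable with $O(n+\beta^2n^2)$ expected queries.*

The lower-bound instances of Jiang et al. (2026) have $\beta\to0$ and $\beta\kappa\to0$. On them, Theorem 1 uses $O(n)$ queries while deterministic algorithms need $\Omega(n^{4/3})$. Randomization is therefore necessary.

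**Theorem 2 (RANDOMSWEEP Guarantee).** *If $\beta\le1/2$, then RANDOMSWEEP$(\emptyset,\delta)$ makes $O(n)$ queries in the worst case and returns a feasible set $S$ with $\mathbb E f(S)\ge(1-e^{-(1-\beta)})f(O)$.*

## 5 Conclusion

With randomization, neither threshold accuracy nor granularity needs to push the ratio below $1-1/e$. A linear number of queries suffices on fine-grained instances with $\beta\kappa=O(1)$.

The results have three limitations. The guarantees hold in expectation. The constants were chosen to keep the proofs short and are far from practical, so we report no experiments. Finally, when $\beta=\Theta(1)$ and $\kappa=\Theta(n)$, we do not improve the query bound of Jiang et al. (2026). We leave open whether $O(n)$ queries give ratio $1-1/e$ on all instances.

# Appendix

## A Analysis of RANDOMSWEEP

Scale $f$ so that $f(O)=1$. Then $\rho_0\ge2$ and $\rho_J\le1/4$. Sums over $o$ range over $O$ unless stated otherwise. Write $c_o=c(o)$, $p_o=p(o)$ and $s=\sum_o c_o^2\le\beta$. The *gap* of a feasible set $S$ is $G(S)=1-f(S)$, and
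$$0\le G(S)\le\sum_o f(o\mid S).\tag{1}$$
Let $\hat S$ be the output of the sweep. In this appendix $D$ and $\lambda$ are fixed, so the only randomness is in the draws.

### A.1 Auxiliary Lemmas

A *moment* is the instant just before a test, or the end of round $J$.

**Lemma 1.** *The sweep makes $O(n+|D|/\lambda)$ queries. At every moment of a round $j\ge1$, each item $u$ that fits the current set $S$ satisfies*
$$f(u\mid S)<\min\{\rho_0,\ e^\delta\rho_j\}\,p(u).$$

*Proof.* Each test costs at most one query. There are $J=O(n)$ draws, $O(1)$ full scans, and at most $J/M+1=O(1/\lambda)$ discount scans.

The inequality is trivial for $u\in S$. Otherwise, the last completed full scan took place in a round $j'\ge\max\{0,j-n\}$. Item $u$ fit at that time and was rejected. Submodularity gives $f(u\mid S)<\rho_{j'}p(u)$. □

We measure time by the cost spent. For $0\le t<c(\hat S)$, let $u(t)$ be the accepted item, and $S(t)$ the set to which it was added, such that
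$$c(S(t))\le t<c(S(t))+c(u(t)).$$
Let $\rho(t)$ be the threshold $\rho_j$ of the round in which this happened. Call $t$ *initial* if $j=0$. Define
$$z(t)=c(u(t))\left(\frac{G(S(t))}{f(u(t)\mid S(t))}-\frac12\right).$$
An accepted item has positive gain, and this gain is at most the gap. Hence $z(t)>0$.

**Lemma 2.** *Every set $S$ held by the sweep satisfies $G(S)\le\exp(-\int_0^{c(S)}dt/z(t))$. If $0<b\le c(\hat S)$, then*
$$G(\hat S)\le e^{-b}\Big(1+\int_0^b(z(t)-1)\,dt\Big).$$

*Proof.* Suppose an item $u$ closes a fraction $w\in(0,1]$ of the gap. On its time interval, $c(u)/z=2w/(2-w)$. Multiplying the inequalities $1-w\le e^{-2w/(2-w)}$ over the accepted items proves the first claim.

By monotonicity and Jensen's inequality, $G(\hat S)\le\frac1b\int_0^be^{-b/z(t)}dt$. Since $\ln z\ge1-1/z$ and $b\le1$,
$$e^{-b/z}\le e^{-b}z^b\le e^{-b}(1+b(z-1)).$$
Integrating proves the second claim. □

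For $o\in O$ with $o\ne u(t)$, set
$$y_o(t)=\frac{f(o\mid S(t))}{\rho(t)p_o}.$$
For $o=u(t)$, let $y_o(t)$ be the minimum of this quotient and $1$. Put $Y(t)=\sum_op_oy_o(t)$. Let $\theta(t)=e^{2\lambda}$ if $u(t)\in D$, and $\theta(t)=1$ otherwise.

**Lemma 3.** *If $t$ is initial, then $z(t)\le0.6$. For every $t<c(\hat S)$, omitting the argument $t$,*
$$z-1\le\Big(1+\frac{c(u)}2\Big)(\theta Y-1),\tag{2}$$
*and consequently*
$$z-1\le-\sum_o\frac{c_o^2}{2+c_o}+\frac32(\theta-1)Y+\sum_op_o\Big[\frac32(y_o-1)_+-(1-y_o)_+\Big].\tag{3}$$

*Proof.* Let $Q=p(u)G(S)/f(u\mid S)$. By the definition of the price,
$$z-1=(1+c(u)/2)(Q-1).$$
Acceptance implies $p(u)/f(u\mid S)\le\theta/\rho$. If $t$ is initial, this gives $Q\le\theta/2\le0.6$, and so $z\le0.6$.

In general, apply (1) to $Q$. An item $o\ne u$ contributes at most $\theta p_oy_o$. If $u\in O$, it contributes $p(u)$, which is at most $\theta p(u)y_u$ because $y_u\ge1/\theta$. Hence $Q\le\theta Y$, which is (2).

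Since $c(O)\le1$ and $c_o-p_o=c_o^2/(2+c_o)$,
$$\theta Y-1\le(\theta-1)Y+\sum_op_o(y_o-1)-\sum_o\frac{c_o^2}{2+c_o}.$$
To obtain (3), use $1+c(u)/2\le3/2$ on the positive terms and $1+c(u)/2\ge1$ on the negative ones. □

The next lemma charges the excess $(y_o-1)_+$ to the selection of $o$. It uses three quantities, defined for all $t\ge0$.

- $a_o$ is the cost of the set to which $o$ is added, with $a_o=\infty$ if $o\notin\hat S$.
- $I_o(t)=\mathbf 1[t\ge a_o+c_o]$. For $t<c(\hat S)$, the equality $I_o(t)=1$ implies $o\in S(t)$ and hence $y_o(t)=0$.
- $N_o(t)$ counts the rounds $j\ge1$ whose starting set $S$ satisfies $c(S)\le t$, $c(S)+c_o\le1$ and $f(o\mid S)\ge\rho_jp_o$.

**Lemma 4.** *If $t<c(\hat S)$ is not initial and $o$ fits $S(t)$, then $(y_o(t)-1)_+\le2hN_o(t)$. Moreover, for every $b>0$,*
$$\mathbb E\int_0^b\big(hN_o(t)-\delta I_o(t)\big)\,dt\le\delta c_o.$$

*Proof.* Let $\rho(t)=\rho_j$ and suppose $y=y_o(t)>1$. Lemma 1 gives $y\le e^\delta$ and $y\rho_j<\rho_0$. The latter means $j-(\ln y)/h>0$.

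By submodularity, every round $i$ with $j-(\ln y)/h\le i\le j$ is counted by $N_o(t)$. There are at least $(\ln y)/h$ such rounds. Thus $y-1\le2\ln y\le2hN_o(t)$.

Whether a round is counted is determined before its draw. In a counted round, the draw equals $o$ with probability $1/n$, and then $o$ is accepted with $a_o\le t$. This can happen in at most one round. Therefore
$$\mathbb E[hN_o(t)]\le hn\Pr[a_o\le t]=\delta\Pr[a_o\le t].$$
Finally, $\mathbf 1[a_o\le t]$ and $I_o(t)$ differ on an interval of length at most $c_o$. □

### A.2 Approximation Analysis

*Proof of Theorem 2.* The query bound follows from (F1) and Lemma 1. Let $b=1-\beta\ge1/2$ and
$$r(t)=-6\delta s+3\sum_op_o\big(hN_o(t)-\delta I_o(t)\big).$$
Then $r(t)\ge-9\delta$. We claim that every run satisfies
$$G(\hat S)\le e^{-b}\Big(1+\int_0^br(t)\,dt\Big).\tag{4}$$

If $c(\hat S)\le b$, all items fit $\hat S$. Then (1) and Lemma 1 give $G(\hat S)\le e^\delta/4<(1-9\delta)/e$, and (4) follows.

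Otherwise, every item fits $S(t)$ for $t<b$, and $\theta=1$. At non-initial times, (3) and Lemma 4 give $z-1\le r$. At initial times, $z-1\le-0.4\le r$. So (4) follows from Lemma 2.

By Lemma 4, $\mathbb E\int_0^br\le-6\delta sb+3\delta s\le0$. Hence $\mathbb E\,G(\hat S)\le e^{-b}$. □

## B Analysis of DISCOUNT-SMK

Through Lemma 8 we assume $\beta\le\beta_0$. Let $g\ge0$ be the least number such that
$$c(\{o\in O:c_o>g\})\le3/4.$$
Then $g\le\beta$. If $g>0$, minimality gives
$$c(\{o\in O:c_o\ge g\})>3/4,\qquad s\ge3g/4.\tag{5}$$

### B.1 A Single Discounted Sweep

Call a run *tight* if $eG(\hat S)>1-10^{-5}$. We first show that a tight run leaves less than $g$ of the budget unused, even when some optimal items cost much more than $g$.

**Lemma 5.** *In a tight run, $c(\hat S)>1-g$, and $y_o(t)\le1.03$ for all $o\in O$ and all non-initial $t<1-g$. In particular, no run is tight if $g=0$.*

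*Proof.* If $c(\hat S)\le1-\beta$, then (1) and Lemma 1 give $G(\hat S)\le e^\delta/4$, contradicting tightness. So $\rho^*=\rho(1-\beta)$ is defined.

We first bound $\rho^*$ from above. For $t\le1-\beta$, Lemmas 1 and 3 give $z(t)\le e^{4\delta}$. Since $c(S(0.99))\ge0.99-\delta$, Lemma 2 gives
$$G(S(0.99))\le e^{-0.99+5\delta}.$$
The items from $u(0.99)$ through $u(1-\beta)$ have total cost at least $0.01-\delta$. Each gains at least $e^{-3\delta}\rho^*$ per unit cost. Hence
$$1-10^{-5}<eG(\hat S)\le e^{0.01+5\delta}-e\rho^*\,e^{-3\delta}(0.01-\delta),$$
which yields $e\rho^*\le1.007$.

In particular, $1-\beta$ is not initial. By Lemma 1 and submodularity, $f(o\mid S)\le e^\delta\rho^*p_o$ for all $o$, from the moment just before $u(1-\beta)$ is accepted onward.

Consider any such moment with $c(S)\le1-g$, and let $\rho\le\rho^*$ be the threshold of its round. Items of cost at most $g$ still fit, so Lemma 1 bounds their gains by $e^\delta\rho p_o$. The other optimal items have total cost at most $3/4$. By (1),
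$$G(\hat S)\le G(S)\le e^\delta\big(\tfrac34\rho^*+\tfrac14\rho\big).$$
Tightness now forces $e\rho\ge0.978$.

Since $e\rho_J\le e/4<0.978$, the run cannot end with $c(S)\le1-g$. For $1-\beta\le t<1-g$ we obtain $y_o(t)\le e^\delta\cdot1.007/0.978<1.03$. For smaller non-initial $t$, Lemma 1 applies directly. □

We distinguish two ways in which an item $o\in O$ can produce a surplus.

- It is *weak* in a run if $f(o\mid S)<e^{-\lambda}\rho_jp_o$ at every moment of every round $j\ge1$ at which $c(S)\le1/10$.
- It is *early* in a run if $a_o\le1/10$.

**Lemma 6.** *Fix $D$, $\lambda$, and a set $P\subseteq O$ with $|P|\le1$. Then $\mathbb E[eG(\hat S)]\le e^g(1-\Delta)$, where*
$$\Delta=0.45s-4\lambda c(D)+\sum_oc_o\Big(\frac\lambda{20}\Pr[o\text{ weak}]+\frac\delta2\Pr[o\text{ early}]\Big)+0.89\sum_{o\in P}c_o\Pr[o\text{ early}].$$

*Proof.* Let $b=1-g$, and define
$$k_o(t)=4\delta I_o(t)+0.6\lambda\,\mathbf 1[o\text{ weak},\ t\le1/10]+0.99\,\mathbf 1[o\in P]\,I_o(t),$$
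$$r(t)=-0.499s+4\lambda\,\mathbf 1[u(t)\in D]+\sum_op_o\Big(3hN_o(t)+0.045\,\mathbf 1[t>1-c_o]-k_o(t)\Big).$$
The indicator involving $u(t)$ is zero when $u(t)$ is undefined. Since $s$ and $c(P)$ are at most $\beta_0$, and $\lambda\le\delta$, we always have $r(t)\ge-5\delta$.

We show that (4) holds for this $b$ and $r$. If the run is not tight, this follows from $1-10^{-5}\le1-5\delta$.

If the run is tight, Lemmas 2 and 5 reduce the claim to $z(t)-1\le r(t)$ for $t<b$. At initial times this holds because $z\le0.6$. At other times we bound the terms of (3) as follows.

- We have $\sum_oc_o^2/(2+c_o)\ge0.499s$.
- Lemma 5 gives $Y\le1.03$, so $\frac32(\theta-1)Y\le4\lambda\,\mathbf 1[u(t)\in D]$.
- If $o$ fits $S(t)$, then $\frac32(y_o-1)_+\le3hN_o(t)$ by Lemma 4. If it does not, then $t>1-c_o$, and $\frac32(y_o-1)_+\le0.045$ by Lemma 5.
- We have $(1-y_o)_+\ge k_o(t)$. Indeed, if $I_o(t)=1$, then $y_o=0$ and $k_o(t)\le1$. Otherwise $k_o(t)$ is nonzero only when $o$ is weak and $t\le1/10$, and then $1-y_o\ge1-e^{-\lambda}\ge0.6\lambda$.

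This proves (4). It remains to take expectations.

We have $\int_0^b\mathbf 1[u(t)\in D]\,dt\le c(D)$. The terms with $\mathbf 1[t>1-c_o]$ contribute at most $0.045s$. By Lemma 4, the terms $3hN_o-3\delta I_o$ contribute at most $3\delta s$ in expectation. If $o$ is early, then $\int_0^bI_o\ge b-0.1-\beta\ge0.8999$. Therefore
$$\begin{aligned}\mathbb E\int_0^br\le{}&-(0.499b-0.045-3\delta)s+4\lambda c(D)-0.06\lambda\sum_op_o\Pr[o\text{ weak}]\\&-0.8999\sum_op_o\big(\delta+0.99\,\mathbf 1[o\in P]\big)\Pr[o\text{ early}].\end{aligned}$$
Since $b\ge0.9999$ and $p_o\ge0.9999c_o$, the right side is at most $-\Delta$. □

When $D$ is random and $P$ is a function of $D$, averaging Lemma 6 gives
$$\mathbb E[eG(\hat S)]\le e^g(1-\mathbb E\Delta)\le e^{g-\mathbb E\Delta}.\tag{6}$$

**Lemma 7.** *Fix $\lambda$, the draws, a set $D$ and an item $o\in O\setminus D$. If $o$ is not weak in the run with $D$, then it is early in the run with $D\cup\{o\}$.*

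*Proof.* The first run has a moment, in a round $j\ge1$, at which $c(S)\le1/10$ and $f(o\mid S)\ge e^{-\lambda}\rho_jp_o$. Let $j'\ge j-M$ be the round of the last discount scan completed before that moment.

The second run differs only by one extra test of $o$ in each discount scan. The runs hold the same sets until such a test succeeds. If one succeeds before round $j'$, then $o$ is added to a subset of $S$, and so it is early.

Otherwise, the extra test in round $j'$ is made against some $S'\subseteq S$. Item $o$ fits $S'$, and
$$f(o\mid S')\ge e^{-\lambda}\rho_jp_o\ge e^{-2\lambda}\rho_{j'}p_o.$$
So this test succeeds, and $o$ is again early. □

### B.2 Approximation Analysis

**Lemma 8.** *The output $S$ of FINE satisfies $\mathbb E f(S)\ge1-1/e+10^{-18}/\kappa$.*

*Proof.* We may assume that FINE does not stop at step 1. Since $\mu=\delta^2/(256\kappa)$, it suffices to prove
$$\mathbb E[eG(S)]\le1-\mu/10.$$
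If $g=0$, this follows from Lemma 5. Assume $g>0$, so that (5) holds.

**The base sweep.** Fix $o\in O$ and let $\pi=\Pr[o\text{ weak}\mid o\notin D]$. Then $\Pr[o\text{ weak}]\ge\pi/2$. Membership of $o$ in $D$ is independent of everything else, so Lemma 7 gives $\Pr[o\text{ early}]\ge\lambda_0(1-\pi)$. Hence
$$\frac{\lambda_0}{20}\Pr[o\text{ weak}]+\frac\delta2\Pr[o\text{ early}]\ge\frac{\delta\lambda_0}2.$$
Take $P=\emptyset$. Since $c(O)>3/4$ and $\mathbb E\,c(D)=\lambda_0\kappa=\delta/32$,
$$\mathbb E\Delta\ge0.45s-\frac{\delta\lambda_0}8+\frac{3\delta\lambda_0}8=0.45s+2\mu.$$
By (6), the base sweep satisfies
$$\mathbb E[eG(\hat S)]\le e^{g-0.45s-2\mu}.\tag{7}$$
If $g\le0.45s+\mu$, this is at most $e^{-\mu}$, and we are done.

**The remaining case.** Now $g>\mu$ and $s<2.25g$. The optimal items of cost above $9g$ have total cost at most $s/(9g)<1/4$. By (5), the set
$$T=\{o\in O:g\le c_o\le9g\}$$
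has $c(T)\ge1/2$. Consequently $1/(18g)\le|T|\le1/g$.

Step 4 uses a scale $x\in[g,2g)$. Consider one sweep at this scale, with $\lambda=400x$ and sampling probability $q=\mu/2$. Since $q|T|\le1/2$,
$$\Pr[D\cap T=\emptyset]\ge\frac12,\qquad\Pr[|D\cap T|=1]\ge\frac{q|T|}2\ge\frac\mu{72g}.$$
Conditioned on either event, $\mathbb E\,c(D)\le q\kappa+\beta\le\delta$. The term $4\lambda c(D)$ therefore has conditional mean at most $0.001g$. Also, $0.45s\ge0.3375g$ by (5).

For $o\in T$, let $\pi_o=\Pr[o\text{ weak}\mid D\cap T=\emptyset]$. We choose an event $\mathcal E$ according to two cases.

- Suppose $\sum_{o\in T}c_o\pi_o\ge1/20$. Let $\mathcal E$ be the event $D\cap T=\emptyset$, and take $P=\emptyset$. Weak items contribute at least $\lambda/400\ge g$ to $\mathbb E[\Delta\mid\mathcal E]$.
- Otherwise, let $\mathcal E$ be the event $|D\cap T|=1$, and take $P=D\cap T$. Given $\mathcal E$, the item of $P$ is uniform on $T$. It is independent of $D\setminus T$, whose distribution is unchanged. By Lemma 7, the last term of $\Delta$ has conditional mean at least
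$$\frac{0.89}{|T|}\sum_{o\in T}c_o(1-\pi_o)\ge0.89\cdot\frac{0.9\,c(T)}{|T|}\ge0.801g.$$

In both cases $\mathbb E[\Delta\mid\mathcal E]\ge9g/8$. The event $\mathcal E$ depends only on $D$, so (6) gives
$$\mathbb E[eG(\hat S)\mid\mathcal E]\le e^{-g/8}.$$

There are $288x/\mu$ independent sweeps at this scale, and each satisfies $\mathcal E$ with probability at least $\mu/(72g)$. The probability that none does is at most $e^{-4}<1/50$.

Compare the output of FINE with the first sweep that satisfies $\mathcal E$, or with the base sweep if there is none. The base sweep is independent of this choice, and (7) bounds its mean by $e^g$. Thus
$$\mathbb E[eG(S)]\le\frac{49}{50}e^{-g/8}+\frac1{50}e^g\le1-\frac g{10}\le1-\frac\mu{10}.\qquad\square$$

We now allow arbitrary $\beta$.

**Lemma 9.** *If $O$ contains an item of cost above $\beta_0$, the best set found in step 2 of DISCOUNT-SMK has expected value at least $1-1/e+\nu/10$.*

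*Proof.* Suppose some $v\in O$ has $c(v)>\beta_0/2$ and $f(\{v\})\ge\nu$. The set $O\setminus\{v\}$ is feasible for the residual instance of $v$. By (F3), the corresponding candidate has expected value at least
$$f(\{v\})+\Big(1-\frac1e-\frac\nu4\Big)\big(1-f(\{v\})\big)\ge1-\frac1e+\frac\nu e-\frac\nu4\ge1-\frac1e+\frac\nu{10}.$$

Otherwise let $O'=\{o\in O:c_o\le\beta_0/2\}$. At most $2/\beta_0$ items were removed, each of value below $\nu$, and one of them costs more than $\beta_0$. Hence
$$f(O')\ge1-\beta_0/20,\qquad c(O')\le1-\beta_0.$$

Apply (F2) with $T=O'$. If $c(S_\ell)\le1-\beta_0/2$, every item of $O'$ fits $S_\ell$, and
$$f(S_\ell)\ge f(O')-\frac{1-\beta_0}e\ge1-\frac1e+\frac{\beta_0}{20}.$$

If instead $c(S_\ell)>1-\beta_0/2$, put $\gamma=(1-\beta_0/10)/(1-\beta_0)\le2$. While $c(S_i)\le1-\beta_0/2$, adding the next item $u$ multiplies $(f(O')-f(S_i))_+$ by at most $e^{-\gamma c(u)}$. Since $\gamma(1-\beta_0/2)\ge1+\beta_0/3$,
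$$f(S_\ell)\ge\big(1-e^{-1-\beta_0/3}\big)f(O')\ge1-\frac1e+\frac{\beta_0}{20}.$$
Both bounds exceed $1-1/e+\nu/10$. □

### B.3 Complexity and the Main Theorem

**Lemma 10.** *FINE makes $O(n+\beta\kappa n)$ queries in expectation.*

*Proof.* In every sweep, the sampling probability is at most the discount $\lambda$. Thus $\mathbb E|D|/\lambda\le n$, and Lemma 1 bounds the expected cost of a sweep by $O(n)$. The scales $x$ form a geometric sequence below $2\beta$. The number of sweeps is therefore at most $1+288\cdot4\beta/\mu=O(1+\beta\kappa)$. □

*Proof of Theorem 1.* Every candidate is feasible by construction.

If all items of $O$ cost at most $\beta_0$, then $O$ is optimal for the ground set passed to FINE. That set has compression ratio at most $\kappa$, so Lemma 8 gives a margin of at least $10^{-18}/\kappa$. Otherwise Lemma 9 gives a margin of $\nu/10>10^{-23}$. The ratio follows with $a=10^{-23}$.

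Restricting the ground set increases none of $n$, $\beta$ and $\kappa$. By Lemma 10, step 1 therefore costs $O(n+\beta\kappa n)$ expected queries.

Step 2 runs only if $\beta>\beta_0$. It calls (F2) once and (F3) at most $2\kappa/\beta_0$ times, each with constant accuracy. In this case $\kappa=O(\beta\kappa)$, so step 2 costs $O(n+\beta\kappa n\log n)$ queries. □
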